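# The Sum Capacity of Three-Pair Many-to-One Interference Channels over Latin Squares at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum capacity is found for a class of three-pair many-to-one interference channels in which an arbitrary Latin square combines the two interfering signals. All noise is $q$-ary symmetric, and the noise on the interferers' own links is assumed to lie below an explicit threshold that depends on the square. In this regime, the gain from interference alignment depends on the square only through the order of its largest abelian quotient.

For almost all large Latin squares this quotient is trivial. Below the threshold, every pair of capacity-achieving codes then saturates the combined interference, and treating interference as noise is sum-rate optimal even if the cross links are noiseless.

## I. Introduction

For interference channels with two user pairs, injectivity leads to strong results. It gives the capacity region in the deterministic case [1] and bounds with a single-letter gap in the noisy case [2], with no algebraic assumption on the channel. Bandemer and El Gamal [3] introduced a three-pair deterministic model in which the two interfering signals are first merged by a function $h$ that is injective in each argument. Bandemer [4] added noise to the merged signal and established an achievable rate region. Both works exploit *saturation*: two independent random codebooks of high enough rate produce essentially every typical interference sequence.

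Saturation is derived there for random codes. It fails when $h$ is addition in a finite field and the interferers share a linear code. In this paper we ask for which functions $h$ *all* capacity-achieving codes saturate, and how far short of saturation they can stay for the other functions.

We study the following many-to-one channels from the class in [4]. Let $\mathcal X=\{0,\dots,q-1\}$ with $q\ge2$. A *Latin square* is a function $\mathcal X^2\to\mathcal X$ that is injective in each argument. Let $W_\delta$ be the memoryless channel that replaces its input by a uniform symbol with probability $\delta$. Given Latin squares $h$ and $f$, let
$$
S=h(X_2,X_3),\quad S'=W_{\delta_1}(S),\quad Y_1=f(X_1,S'),\quad Y_l=W_{\delta_l}(X_l)\ \ (l=2,3). \tag{1}
$$
Sender $l$ has an independent message of rate $R_l$ for receiver $l$. Codes, the capacity region, and the sum capacity are defined as in [5]. We label the interferers so that $\delta_2\le\delta_3$.

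Earlier results cover two situations. In the first, the interference is weak and treating it as noise is sum-rate optimal. Cadambe and Jafar [6] prove this when $S'$ is a degraded version of $(Y_2,Y_3)$, and Qu et al. [7] prove it near regular interference-free channels. In the second, structured codes align the interference, as in the Gaussian results of [8]. Padakandla, Sahebi, and Pradhan [9] use coset codes to find the capacity of several discrete many-to-one channels, and Shirani and Pradhan [10] treat the finite-field version of (1). The matching rate bounds in [9], [10] involve only one or two users. For the channel (1), such bounds are the same for every Latin square.

We determine the sum capacity of (1) for every Latin square and every $\delta_1$, provided that $\delta_2$ and $\delta_3$ are small. The main step is a lower bound on the entropy of the combined interference that holds for arbitrary codes.

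The fact that a single good code looks random after enough noise is well known [11], and it determines corner points of two-user channels [12], [13]. Here the interference may be observed with no noise at all. We show that one interfering codeword acts as noise on the other, except on an abelian quotient of $h$.

The closest results of this type concern mixing in quasirandom groups [14], in particular the flattening lemma of Derksen, Lee, and Viola [15]. Bhangale, Khot, and Minzer [16] relate the decay of three-wise correlations to the absence of abelian embeddings. These works control norms and correlations. A capacity-achieving code guarantees only a relative entropy of $o(n)$ after noise, so we also need an inequality that converts $L^2$ contraction into a bound on entropy.

## II. Sum capacity

We begin with some definitions. Logarithms are natural. Let $H_k(\delta)$ be the entropy of the pmf $(1-\delta+\delta/k,\ \delta/k,\dots,\delta/k)$ on $k$ points, so that $H_1=0$. The point-to-point capacities of the interferers are
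$$C_l=\log q-H_q(\delta_l),\qquad l=2,3.$$
The *deficiency* of a random sequence in $\mathcal X^n$ is $\Delta(Z^n)=n\log q-H(Z^n)$. We use the same symbol for pmfs and for the conditional version.

An *abelian quotient* of $h$ is an abelian group $A$ with surjections $\alpha,\beta,\gamma:\mathcal X\to A$ such that
$$\gamma(h(x,z))=\alpha(x)+\beta(z)\quad\text{for all }x,z. \tag{2}$$
Since $h$ is bijective in each argument, all fibers of the three maps have size $q/|A|$. Let $m$ be the largest order of an abelian quotient, and define
$$R^\star=\max\{H_m(\delta_2)-H_m(\delta_1),\,0\}.$$

**Theorem 1 (Sum capacity).** For every Latin square $h$ there is a $\delta_0(h)>0$ with the following property. If $\delta_1\in[0,1]$ and $0\le\delta_2\le\delta_3\le\delta_0(h)$, then the sum capacity of the channel (1) is
$$C_2+C_3+R^\star,$$
and it is attained at $(R_1,R_2,R_3)=(R^\star,C_2,C_3)$.

An explicit choice of $\delta_0(h)$ is given by condition (11) in the appendix. The converse follows from the next inequality.

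**Theorem 2 (Saturation).** Under the assumptions of Theorem 1, for every $n$ and all independent $X_2^n$ and $X_3^n$,
$$\Delta(S'^n)\le nR^\star+\Delta(Y_2^n)+\Delta(Y_3^n). \tag{3}$$

Capacity-achieving codes have $\Delta(Y_l^n)=o(n)$. Taking $\delta_1=0$, we see that any two of them satisfy
$$H(S^n)\ge n\bigl(\log q-H_m(\delta_2)\bigr)-o(n).$$
Codes approaching the rate triple of Theorem 1 meet this bound. This answers our question for $0<\delta_2\le\delta_3\le\delta_0(h)$: all capacity-achieving codes saturate if and only if $m=1$, and the largest possible shortfall is $H_m(\delta_2)$ per symbol.

### A. Coding scheme

If $R^\star=0$, uniform i.i.d. codebooks suffice. Otherwise, fix an abelian quotient $A$ of order $m$. The interferers align their images in $A$ and are otherwise unstructured. We use the following fact about group codes. Their general theory is developed in [17], and the appendix gives a direct proof.

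**Lemma 1 (Group codes).** Let $N^n$ be i.i.d. on $A$, each symbol being uniform with probability $\delta$ and zero otherwise. For every $\varepsilon>0$ and all large $n$, there is a subgroup $\Lambda\subseteq A^n$ such that the coset $N^n+\Lambda$ satisfies
$$n(H_m(\delta)-\varepsilon)\le H(N^n+\Lambda)\le\log|A^n/\Lambda|\le n(H_m(\delta)+\varepsilon).$$

*Codebook generation:* Take $\Lambda$ from Lemma 1 with $\delta=\delta_2$, and regard $n$ channel uses as one letter. Generate three independent random codebooks whose letters are uniform on $\mathcal X^n$, $\alpha^{-1}(\Lambda)$, and $\beta^{-1}(\Lambda)$, respectively.

*Encoding and decoding:* Each sender transmits the codeword of its message. Each receiver uses point-to-point typicality decoding. This achieves the rates $I(X_l^n;Y_l^n)/n$.

*Analysis of the rates:* For any independent inputs,
$$I(X_1^n;Y_1^n)\le\Delta(S'^n),\qquad I(X_l^n;Y_l^n)=nC_l-\Delta(Y_l^n)\quad(l=2,3). \tag{4}$$
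The first relation uses $H(Y_1^n|X_1^n)=H(S'^n)$, and it is an equality when $X_1^n$ is uniform.

By (2), $S^n$ is uniform on $\gamma^{-1}(\Lambda)$. Pass any of $X_2^n$, $X_3^n$, $S^n$ through $W_\delta$. The output is uniform within each fiber, and its image in $A^n$ is a uniform element of $\Lambda$ plus noise $N^n$ of parameter $\delta$. Its deficiency is therefore
$$\log|A^n/\Lambda|-H(N^n+\Lambda).$$
This is at most $2n\varepsilon$ for $\delta=\delta_2$, and hence also for $\delta=\delta_3$ by data processing. For $\delta=\delta_1$ it is at least $n(R^\star-\varepsilon)$. Letting $\varepsilon\to0$ proves achievability.

### B. Converse

Fano's inequality, (4), and (3) give
$$
\begin{aligned}
n(R_1+R_2+R_3)&\le n(C_2+C_3)+\Delta(S'^n)-\Delta(Y_2^n)-\Delta(Y_3^n)+o(n)\\
&\le n(C_2+C_3+R^\star)+o(n).
\end{aligned}
$$

It remains to prove Theorem 2, which we do in the appendix in four steps.

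1. Split the law of $X_3^n$ into pieces that are constant on some coordinates and well spread on the rest. The number of constant coordinates is controlled by $\Delta(Y_3^n)$.
2. Show that combining with a well-spread sequence contracts, in $L^2$, every component outside the abelian quotient.
3. Deduce that it removes at least as much deficiency as randomly erasing symbols while keeping their images in $A$.
4. Compare this erasure channel with $W_{\delta_2}$, one coordinate at a time.

### C. Discussion

*1) Groups.* If $h$ is multiplication in a group $G$, then $m=|G/[G,G]|$. For abelian $G$, the theorem gives the alignment gain familiar from [9], [10], which meets the two-user bound
$$R_1+R_2\le\log q-H_q(\delta_1)\qquad(\delta_1\le\delta_2).$$
For other groups only part of this gain remains. The symmetric group $S_3$ has $m=2$, the quaternion group has $m=4$, and every nonabelian simple group has $m=1$.

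*2) Treating interference as noise.* If $m=1$ and $\delta_3\le\delta_0(h)$, point-to-point random codes are sum-rate optimal for every $\delta_1$. For $\delta_1<\delta_2$ this lies outside the degraded regime of [6], because with $X_3$ fixed, $S'$ is a strictly better observation of $X_2$ than $Y_2$ is.

The case $m=1$ is the typical one. The number $L(q)$ of Latin squares satisfies $L(q)^{1/q^2}\sim q/e^2$ [18, Ch. 17]. If $m>1$, there is a quotient of prime order $p$, which cuts the square into $p^2$ subsquares of order $q/p$. At most $\sum_{p\mid q}p^{3q}L(q/p)^{p^2}$ squares have this form. This is a fraction at most $2^{-(1-o(1))q^2}$ of the total.

Still assuming $m=1$ and $\delta_3\le\delta_0(h)$, we may also replace the first receiver's channel by any finite $p(y_1|x_1,s)$. The largest $R_1$ such that $(R_1,C_2,C_3)$ lies in the capacity region is then
$$\max_{p(x_1)}I(X_1;Y_1),\qquad S\text{ uniform and independent of }X_1.$$
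Random codes achieve this rate. For the converse, (3) with $\delta_1=0$ gives $\Delta(S^n)=o(n)$. By Marton's inequality [19], $S^n$ can be coupled with a uniform sequence at expected Hamming distance at most $\sqrt{n\Delta(S^n)/2}=o(n)$. Take this coupling independent of $X_1^n$, and couple the outputs to agree wherever the two sequences agree. By Fano's inequality, $H(Y_1^n)$ and $H(Y_1^n|X_1^n)$ each change by $o(n)$, so the point-to-point converse applies. This last step follows [13].

*3) Bandemer's inner bound.* For $\delta_2\le\delta_3\le0.18$, the largest sum rate in the region of [4, Theorem 1] is exactly $C_2+C_3$. The region contains this value because it includes treating interference as noise.

For the upper bound, note that all Marton terms vanish for the channel (1). Condition (7) of [4] at the first receiver, with $(i,j,k)=(5,3,3)$, gives
$$R_1+\hat R_2+\hat R_3\le\Delta(S'|c_2,c_3,Q)\le\min_{l=2,3}\Delta(X_l|c_l,Q),$$
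where each $(c_l,\hat R_l)$ is one of $(\emptyset,0)$, $(U_l,R_{l0})$, and $(X_l,R_{l0}+\tilde R_{l1})$. In all three cases, the conditions at receiver $l$ with $j=k=1$ give
$$R_l-\hat R_l\le I(X_l;Y_l|c_l,Q)=C_l-\Delta(Y_l|c_l,Q)\le C_l-\tfrac12\Delta(X_l|c_l,Q).$$
The last step is Lemma 5(a) of the appendix. Adding the three inequalities proves the claim.

Thus, for $\delta_3\le\min\{\delta_0(h),0.18\}$, the region of [4] attains the sum capacity if and only if $m=1$ or $\delta_1\ge\delta_2$.

*4) The noise threshold.* Some threshold is necessary. If $m=1$, $\delta_1=0$, and $C_2+C_3<\log q$, then the first user alone exceeds the value in Theorem 1.

The threshold need not vanish as the alphabet grows. Condition (11) allows $\delta_0=0.02$ for the alternating group $A_5$, and $\delta_0=0.04$ for $\mathrm{PSL}_2(p)$ with $p$ a large prime.

We do not determine the best threshold or the full capacity region. Combining functions with a larger output alphabet, such as integer addition, are not covered.

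## References

[1] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory*, 1982.

[2] E. Telatar and D. Tse, "Bounds on the capacity region of a class of interference channels," *Proc. ISIT*, 2007.

[3] B. Bandemer and A. El Gamal, "Interference decoding for deterministic channels," *IEEE Trans. Inf. Theory*, 2011.

[4] B. Bandemer, "An achievable rate region for three-pair interference channels with noise," arXiv:1205.4781.

[5] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge Univ. Press, 2011.

[6] V. R. Cadambe and S. A. Jafar, "Interference alignment and a noisy interference regime for many-to-one interference channels," arXiv:0912.3029.

[7] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489.

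[8] G. Bresler, A. Parekh, and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2010.

[9] A. Padakandla, A. G. Sahebi, and S. S. Pradhan, "An achievable rate region for the 3-user interference channel based on coset codes," arXiv:1403.4583.

[10] F. Shirani and S. S. Pradhan, "Trade-off between communication and cooperation in the interference channel," arXiv:1602.05287.

[11] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

[12] R. Bustin, H. V. Poor, and S. Shamai, "The effect of maximal rate codes on the interfering message rate," arXiv:1404.6690.

[13] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[14] W. T. Gowers, "Quasirandom groups," *Combin. Probab. Comput.*, 2008.

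[15] H. Derksen, C. H. Lee, and E. Viola, "Boosting uniformity in quasirandom groups: Fast and simple," arXiv:2409.06932.

[16] A. Bhangale, S. Khot, and D. Minzer, "On approximability of satisfiable $k$-CSPs: II," *Proc. STOC*, 2023.

[17] G. Como and F. Fagnani, "The capacity of finite Abelian group codes over symmetric memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[18] J. H. van Lint and R. M. Wilson, *A Course in Combinatorics*, 2nd ed., Cambridge Univ. Press, 2001.

[19] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[20] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.

[21] A. Samorodnitsky, "An upper bound on $\ell_q$ norms of noisy functions," arXiv:1809.09696.

[22] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," *Proc. AISTATS*, 2019.

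## Appendix

### A. Proof of Lemma 1

Write $A=\bigoplus_i\mathbb Z_{p_i^{e_i}}$ with each $p_i$ prime. Let $D_{i1},\dots,D_{ie_i}$ be the base-$p_i$ digits of the $i$th component of a noise symbol, least significant first. Let $a_{ij}$ be the entropy of $D_{ij}$ given all lexicographically earlier digits, so that $\sum_{i,j}a_{ij}=H_m(\delta)$.

The noise pmf is invariant under every permutation of $A$ that fixes zero. In particular it is invariant under permuting the digits of one component. Hence $a_{ij}$ is nonincreasing in $j$, and so is
$$k_{ij}=\lceil n(a_{ij}+\varepsilon')/\log p_i\rceil,\qquad \varepsilon'>0.$$

For each $i$, draw a uniform $k_{i1}\times n$ matrix over $\mathbb Z_{p_i^{e_i}}$, and let $B_{ij}$ consist of its first $k_{ij}$ rows. Writing $x_{(i)}$ for the $i$th component of $x\in A^n$, define
$$\Lambda=\{x:\ B_{ij}x_{(i)}\equiv0 \pmod{p_i^j}\ \text{ for all }i,j\}.$$
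Row $s$ of the $i$th matrix imposes one congruence modulo $p_i^{\,|\{j:\,k_{ij}\ge s\}|}$. Thus $|A^n/\Lambda|\le\prod_{i,j}p_i^{k_{ij}}$, which gives the upper bound for small $\varepsilon'$ and large $n$.

Given the earlier digit sequences, the coset $N^n+\Lambda$ determines $B_{ij}D_{ij}^n$ modulo $p_i$. Any fixed wrong candidate for $D_{ij}^n$ has the same syndrome with probability $p_i^{-k_{ij}}$. There are at most $e^{n(a_{ij}+\varepsilon'/2)}$ conditionally typical candidates. Successive decoding therefore recovers $N^n$ from its coset with vanishing error probability, for some choice of the matrices. Fano's inequality gives $H(N^n+\Lambda)=nH_m(\delta)-o(n)$. ∎

### B. Notation for the proof of Theorem 2

Define permutations $\tau_z$ of $\mathcal X$ by $h(\tau_z(x),0)=h(x,z)$, and let $\Gamma$ be the group they generate. Then $\tau_0$ is the identity and $\Gamma$ is transitive. Call the orbits of the commutator subgroup $[\Gamma,\Gamma]$ *classes*.

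There are exactly $m$ classes, each of size $r=q/m$. Indeed, $\Gamma$ permutes the classes as a transitive abelian permutation group $A$. Such an action is regular, so we may identify the classes with $A$. Let $\alpha(x)$ be the class of $x$, let $\beta(z)$ be the image of $\tau_z$ in $A$, and let $\gamma(h(x,0))=\alpha(x)$. This is an abelian quotient. For any other abelian quotient,
$$\alpha'(\tau_z(x))=\alpha'(x)+\beta'(z)-\beta'(0).$$
Hence commutators preserve $\alpha'$, so $\alpha'$ is constant on classes and that quotient is no larger.

We treat channels and permutations as matrices acting on pmfs, and hence on $\mathbb C^{\mathcal X}$. Let $\Pi$ be the channel that replaces a symbol by a uniform symbol of its class. It is the orthogonal projection onto the space $V_0$ of functions that are constant on classes. The characters of $A$ give an orthogonal basis of $V_0$ consisting of common eigenvectors of $\Gamma$.

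Conversely, every common eigenvector is fixed by commutators and so lies in $V_0$. The invariant subspace $V_1=V_0^\perp$ therefore contains no invariant line.

Let $\preceq$ denote the positive semidefinite order. For $\mathcal F\subseteq\{1,\dots,n\}$ and $\rho\in[0,1]$, let $K_{\mathcal F,\rho}$ be the tensor product with factor $\mathrm{Id}$ at the coordinates in $\mathcal F$ and factor $\rho\,\mathrm{Id}+(1-\rho)\Pi$ elsewhere.

Call $Z^n$ *$(\mathcal F,\eta)$-spread* if $Z_{\mathcal F}$ is constant and
$$\mathsf P\{Z_{\mathcal J}=z\}\le(e^\eta/q)^{|\mathcal J|}\quad\text{for all }z\text{ and all }\mathcal J\text{ disjoint from }\mathcal F.$$

### C. Decomposition into spread pieces

We use the density-restoring partition of [20] and bound its cost by the output deficiency.

**Lemma 2.** Let $\eta=2H_q(\delta_3)$. There are a function $T$ of $X_3^n$ and sets $\mathcal F_i$ such that $X_3^n$ is $(\mathcal F_i,\eta)$-spread given $T=i$, and
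$$H_q(\delta_3)\,\mathsf E|\mathcal F_T|\le\Delta(Y_3^n)+1.$$

*Proof.* Put $a=\log q-\eta$, and let $\Omega_1$ be the support of $X_3^n$. While $\Omega_i$ is nonempty, choose a largest set $\mathcal F_i$ on which $X_3^n$ takes some value with probability at least $e^{-a|\mathcal F_i|}$, conditionally on $\Omega_i$. The empty set always qualifies. Set $T=i$ on the sequences of $\Omega_i$ with that value, and remove them to obtain $\Omega_{i+1}$. The maximality of $\mathcal F_i$ gives the spread property.

Since $\mathsf P\{T=i\}\ge\mathsf P(\Omega_i)e^{-a|\mathcal F_i|}$,
$$
H(T)\le a\,\mathsf E|\mathcal F_T|+\sum_i\bigl(\mathsf P(\Omega_i)-\mathsf P(\Omega_{i+1})\bigr)\log\frac1{\mathsf P(\Omega_i)}\le a\,\mathsf E|\mathcal F_T|+1,
$$
where the sum is bounded by $\int_0^1\log(1/u)\,du$. Moreover,
$$H(Y_3^n|T)\le n\log q-(\log q-H_q(\delta_3))\,\mathsf E|\mathcal F_T|.$$
Now use $H(Y_3^n)\le H(T)+H(Y_3^n|T)$. ∎

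### D. Contraction in $L^2$

Suppose that $V_1\ne0$, and let $d\ge2$ be the least dimension of a nonzero invariant subspace of $V_1$. On the operators on $V_1$, with the Hilbert–Schmidt inner product, define
$$\mathcal N(B)=\frac1q\sum_z\tau_zB\tau_z^{-1},\qquad \mathcal T(B)=\frac1{|\Gamma|}\sum_{\tau\in\Gamma}\tau B\tau^{-1}.$$
The map $\mathcal T$ is an orthogonal projection, and $\mathcal N\mathcal T=\mathcal T\mathcal N=\mathcal T$.

The map $\mathcal N$ is an average of isometries, one of which is the identity. So $\|\mathcal NB\|=\|B\|$ forces $B$ to commute with every $\tau_z$, that is, $B=\mathcal TB$. Hence the operator norm $\sigma=\|\mathcal N-\mathcal T\|$ is less than one, and
$$\theta=\sigma+(1-\sigma)/d<1.$$
If $V_1=0$, set $\theta=1/2$.

The next lemma uses the eigenvalue multiplicity argument of [14], applied to tensor powers as in [15].

**Lemma 3.** Let $Z^n$ be $(\mathcal F,\eta)$-spread, with $\rho=\theta e^\eta\le1$. Then $M=\mathsf E[\tau_{Z_1}\otimes\dots\otimes\tau_{Z_n}]$ satisfies $M^{\mathsf T}M\preceq K_{\mathcal F,\rho}$.

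*Proof.* If $V_1=0$, then $K_{\mathcal F,\rho}=\mathrm{Id}$ and the claim is clear. Otherwise, we first show that for unit vectors $u,v\in V_1^{\otimes k}$ and $U^k$ uniform on $\mathcal X^k$,
$$\mathsf E|\langle u,\tau_{U^k}v\rangle|^2\le\theta^k. \tag{5}$$

The left side equals $\langle uu^*,\mathcal N^{\otimes k}(vv^*)\rangle$. The map $\mathcal N^{\otimes k}$ preserves the range of each projection
$$\mathcal P_{\mathcal J}=(\mathrm{Id}-\mathcal T)^{\otimes\mathcal J}\otimes\mathcal T^{\otimes\mathcal J^c}$$
and has norm at most $\sigma^{|\mathcal J|}$ there. By Cauchy–Schwarz, the left side of (5) is at most $\sqrt{s(u)s(v)}$, where
$$
\begin{aligned}
s(v)&=\sum_{\mathcal J}\sigma^{|\mathcal J|}\|\mathcal P_{\mathcal J}(vv^*)\|^2
=\bigl\langle vv^*,(\sigma\,\mathrm{Id}+(1-\sigma)\mathcal T)^{\otimes k}(vv^*)\bigr\rangle\\
&=\sum_{\mathcal L}\sigma^{k-|\mathcal L|}(1-\sigma)^{|\mathcal L|}\langle v,B_{\mathcal L}v\rangle.
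\end{aligned}
$$
Here $B_{\mathcal L}$ is obtained from $vv^*$ by applying $\mathcal T$ at the coordinates in $\mathcal L$.

The operator $B_{\mathcal L}$ is positive semidefinite, has trace one, and commutes with $\Gamma^{\mathcal L}$. Every irreducible constituent of $V_1^{\otimes k}$ under $\Gamma^{\mathcal L}$ is a tensor product of $|\mathcal L|$ constituents of $V_1$. So every eigenvalue of $B_{\mathcal L}$ has multiplicity at least $d^{|\mathcal L|}$, and is therefore at most $d^{-|\mathcal L|}$. This gives $s(v)\le\theta^k$ and proves (5).

Now $M$ is the tensor product of a permutation on the coordinates in $\mathcal F$ and an operator $M'$ on the others. The space on which $M'$ acts is the orthogonal sum of invariant subspaces $V_1^{\otimes\mathcal J}\otimes\chi$. Here $\mathcal J\subseteq\mathcal F^c$, and $\chi$ is a product of characters at the remaining coordinates.

On such a subspace, $M'$ acts as $\mathsf E[\zeta\,\tau_{Z_{\mathcal J}}]$ for a random scalar $\zeta$ of modulus one. Its squared norm there is at most
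$$\sup_{u,v}\mathsf E|\langle u,\tau_{Z_{\mathcal J}}v\rangle|^2\le e^{\eta|\mathcal J|}\theta^{|\mathcal J|}=\rho^{|\mathcal J|},$$
by the spread property and (5). On the same subspace, $(\rho\,\mathrm{Id}+(1-\rho)\Pi)^{\otimes\mathcal F^c}$ is multiplication by $\rho^{|\mathcal J|}$. ∎

### E. From contraction to entropy

Define
$$\psi(u)=1-\bigl(1+(2r-1)u\bigr)^{-1/(2r-1)},\qquad t(\rho)=\psi(\rho)/\psi(1).$$
The function $t$ is strictly increasing, with $t(0)=0$ and $t(1)=1$.

The next lemma is modeled on Samorodnitsky's comparisons between noise and erasures [21]. It differs in that the channel may have memory, and an $L^2$ hypothesis yields a conclusion about Shannon entropy. The functional in its proof is a form of the symmetric entropic transport functional studied in [22].

**Lemma 4.** Let $M$ be a channel from $\mathcal X^n$ to $\mathcal X^n$ with $M^{\mathsf T}M\preceq K_{\mathcal F,\rho}$. Let the random set $\mathcal E$ contain each coordinate outside $\mathcal F$ independently with probability $1-t(\rho)$. Let $\Pi_{\mathcal E}$ apply $\Pi$ at the coordinates in $\mathcal E$. Then every pmf $\mu$ on $\mathcal X^n$ satisfies
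$$\Delta(M\mu)\le\mathsf E\,\Delta(\Pi_{\mathcal E}\mu).$$

*Proof.* For a tensor product $K$ of matrices of the form $u\,\mathrm{Id}+(1-u)\Pi$ with $u\in[0,1]$, define
$$\Phi(K)=\inf_w\Bigl\{q^nw^{\mathsf T}Kw-1+2\sum_x\mu(x)\log\frac{\mu(x)}{w(x)}\Bigr\}.$$
The infimum is over vectors $w$ that are positive on the support of $\mu$ and zero elsewhere. We prove that
$$\Delta(M\mu)\le\Phi(K_{\mathcal F,\rho})\le\mathsf E\,\Phi(\Pi_{\mathcal E})\le\mathsf E\,\Delta(\Pi_{\mathcal E}\mu). \tag{6}$$

*First inequality.* Let $\nu=M\mu$, which has the same support as $Mw$. The log-sum inequality gives
$$\sum\mu\log(\mu/w)\ge\sum\nu\log(\nu/Mw).$$
The hypothesis and the bound $y-1\ge\log y$ give
$$q^nw^{\mathsf T}K_{\mathcal F,\rho}w-1\ge\sum\nu\Bigl(\frac{q^n(Mw)^2}{\nu}-1\Bigr)\ge\sum\nu\log\frac{q^n(Mw)^2}{\nu}.$$
So the objective is at least $\sum\nu\log(q^n\nu)=\Delta(\nu)$.

*Third inequality.* Let $P=\Pi_{\mathcal E}$, and take $w=\mu/\sqrt{q^nP\mu}$ on the support of $\mu$. Since $P$ averages over the cells of a partition, $Pw=\sqrt{P\mu/q^n}$. Hence $q^nw^{\mathsf T}Pw=1$, and the objective equals $\sum\mu\log(q^nP\mu)=\Delta(P\mu)$.

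*Second inequality.* Single out one coordinate, and let $L$ be the tensor product of the factors at the other coordinates. Put
$$\xi(u)=\Phi\bigl((u\,\mathrm{Id}+(1-u)\Pi)\otimes L\bigr).$$
It suffices to show, for every such $L$, that
$$\xi(\rho)\le(1-t(\rho))\,\xi(0)+t(\rho)\,\xi(1), \tag{7}$$
since we can then apply (7) at each coordinate outside $\mathcal F$ in turn.

Let $K_u$ be the restriction of $q^n(u\,\mathrm{Id}+(1-u)\Pi)\otimes L$ to the support of $\mu$. It is positive semidefinite and has nonnegative entries and a positive diagonal. With $B=K_1-K_0$ and $c_u=u+(1-u)/r$, we have
$$0\preceq B\preceq K_1,\qquad uB\preceq K_u,\qquad c_uK_1\le K_u\ \text{ entrywise}. \tag{8}$$

The objective is strictly convex. It tends to infinity at the boundary of the positive orthant and at infinity. Its unique minimizer $w$ therefore satisfies $K_uw=\mu/w$.

Let $D=\operatorname{diag}(\mu/w^2)$. Since $K_u+D$ is positive definite, the implicit function theorem shows that $w$ is smooth in $u$, with $(K_u+D)\dot w=-Bw$. Consequently,
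$$\xi'=w^{\mathsf T}Bw,\qquad \xi''=-2w^{\mathsf T}B(K_u+D)^{-1}Bw.$$

For any real vector $y$,
$$2y(x)y(x')\le y(x)^2\frac{w(x')}{w(x)}+y(x')^2\frac{w(x)}{w(x')}.$$
Summing against $K_1(x,x')$ and using the entrywise bound in (8) gives
$$y^{\mathsf T}K_1y\le\sum_xy(x)^2\frac{(K_1w)(x)}{w(x)}\le\frac1{c_u}\,y^{\mathsf T}Dy.$$
Together with (8), this yields $K_u+D\succeq(u+c_u)B$. Since $B\succeq0$, it follows that $B(K_u+D)^{-1}B\preceq B/(u+c_u)$. Therefore
$$\xi''\ge-\frac{2}{u+c_u}\,\xi'=-\frac{2r}{1+(2r-1)u}\,\xi'=\frac{\psi''}{\psi'}\,\xi'.$$
So $\xi'/\psi'$ is nondecreasing, which means that $\xi$ is a convex function of $\psi$. As $\psi(0)=0$, this proves (7) and hence (6). ∎

### F. Single-letter inequalities

Let $\phi(y)=y\log y-y+1$, which decreases from $1$ to $0$ on $[0,1]$ and satisfies $\phi(0.18)>1/2$. Let $\kappa=1$ if $m=1$, and $\kappa=r$ otherwise.

**Lemma 5.** Let $p$ be a pmf on $\mathcal X$.

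(a) For every $\delta\in[0,1]$, we have $\Delta(W_\delta p)\ge\phi(\delta)\Delta(p)$.

(b) We have $\Delta(W_{\delta_1}p)\le\Delta(W_{\delta_2}p)+H_q(\delta_2)$.

(c) If $\delta_1<\delta_2<1/\kappa$ and $0\le t\le(1-\delta_2)\phi(\kappa\delta_2)$, then
$$t\,\Delta(W_{\delta_1}p)+(1-t)\,\Delta(\Pi W_{\delta_1}p)-\Delta(W_{\delta_2}p)\le R^\star. \tag{9}$$

*Proof.* Put $F=qp$ and $\phi_\delta(y)=\phi((1-\delta)y+\delta)$. Then $\Delta(W_\delta p)$ is the average of $\phi_\delta(F)$ over $\mathcal X$.

(a) It suffices to show that
$$\phi_\delta(y)\ge\phi(\delta)\phi(y)\qquad(y\ge0). \tag{10}$$
This is clear for $\delta\in\{0,1\}$. Otherwise, let $g=\phi_\delta-\phi(\delta)\phi$, so that $g(0)=g(1)=g'(1)=0$. By Rolle's theorem, applied twice, $g''$ vanishes at some $y_0\in(0,1)$. The sign of
$$g''(y)=\frac{(1-\delta)^2}{(1-\delta)y+\delta}-\frac{\phi(\delta)}y$$
is that of an affine function which is negative at zero. So $g$ is convex on $[y_0,\infty)$, where it is nonnegative by tangency at $1$. On $[0,y_0]$ it is concave with nonnegative endpoint values. This proves (10).

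(b) The channel $W_{\delta_2}$ adds independent noise of entropy $H_q(\delta_2)$ modulo $q$. Hence
$$\Delta(W_{\delta_1}p)\le\Delta(p)\le\Delta(W_{\delta_2}p)+H_q(\delta_2).$$

(c) Since $\phi_\delta''$ decreases in $\delta$, the function $\omega=\phi_{\delta_1}-\phi_{\delta_2}$ is convex. Let $\ell$ be the affine function that agrees with $\omega$ at $0$ and $m$, so that $\omega\le\ell$ on $[0,m]$. The identity
$$\tfrac1m\phi_\delta(m)+\tfrac{m-1}m\phi_\delta(0)=\log m-H_m(\delta)$$
shows that $\ell(1)=R^\star$.

Fix a class, and denote averages over it by a bar. Let $b=\overline F\in[0,m]$, and let $J_\delta=\overline{\phi_\delta(F)}-\phi_\delta(b)\ge0$. The left side of (9) is the average over the classes of
$$\Xi=\overline{\omega(F)}-(1-t)J_{\delta_1}=\omega(b)+tJ_{\delta_1}-J_{\delta_2}.$$
The average of $b$ over the classes is $1$, so it suffices to prove $\Xi\le\ell(b)$.

If $b\le m/r$, then $F\le rb\le m$ on the class. Hence $\Xi\le\overline{\omega(F)}\le\ell(b)$.

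If $b>m/r$, then $b\ge1/\kappa$, where we use that $b=1$ when $m=1$. Put $b'=(1-\delta_2)b+\delta_2\ge1/\kappa$ and $\epsilon=\delta_2/b'\le\kappa\delta_2$. Direct substitution gives
$$J_0=b\,\overline{\phi(F/b)},\qquad J_{\delta_2}=b'\,\overline{\phi_\epsilon(F/b)}.$$
By (10),
$$J_{\delta_2}\ge\frac{b'}b\,\phi(\epsilon)J_0\ge(1-\delta_2)\phi(\kappa\delta_2)J_0\ge tJ_0\ge tJ_{\delta_1}.$$
The last step holds because $\phi_0-\phi_{\delta_1}$ is convex. Thus $\Xi\le\omega(b)\le\ell(b)$. ∎

### G. The threshold and the proof of Theorem 2

Let $\delta_0(h)$ be any $\delta\in(0,1/\kappa)$ such that
$$\theta e^{2H_q(\delta)}<1\qquad\text{and}\qquad t\bigl(\theta e^{2H_q(\delta)}\bigr)\le(1-\delta)\,\phi(\kappa\delta). \tag{11}$$
Such a $\delta$ exists. As $\delta\to0$, the two sides of the second inequality tend to $t(\theta)<1$ and to $1$, respectively. By monotonicity, (11) then holds for all smaller $\delta$ as well.

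For multiplication in a nonabelian group, $\mathcal N=\mathcal T$, so $\theta=1/d$. This gives the two examples in Section II-C.

- For $A_5$, we have $q=60$ and $d=3$. At $\delta=0.02$, the argument of $t$ is below $0.48$, the left side is below $0.86$, and the right side exceeds $0.88$.
- For $\mathrm{PSL}_2(p)$, we have $d\ge(p-1)/2=q^{1/3-o(1)}$. At $\delta=0.04$, the left side is at most $2/3+2\delta+o(1)$, which is below $0.75$ for large $p$. The right side exceeds $0.79$.

We now prove (3). Let $\mu$ be the law of $\tilde X^n=W_{\delta_1}(X_2^n)$. Since $W_{\delta_1}$ commutes with permutations, $S'^n$ has the law of $h(\tilde X^n,X_3^n)$. This is a symbolwise relabeling of $\tau_{X_3^n}(\tilde X^n)$.

If $\delta_1\ge\delta_2$, data processing gives $\Delta(S'^n)\le\Delta(\mu)\le\Delta(Y_2^n)$, and we are done.

Assume that $\delta_1<\delta_2$. Let $\rho=\theta e^{2H_q(\delta_3)}$ and $t=t(\rho)$. By (11) and $\delta_2\le\delta_3$, Lemma 5(c) applies. Take $T$ from Lemma 2, and let $M_i=\mathsf E[\tau_{X_3^n}\mid T=i]$. Since $T$ is independent of $\tilde X^n$ and conditioning reduces entropy,
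$$\Delta(S'^n)\le\sum_i\mathsf P\{T=i\}\,\Delta(M_i\mu).$$
For each $i$, Lemmas 3 and 4 give $\Delta(M_i\mu)\le\mathsf E\,\Delta(\Pi_{\mathcal E}\mu)$, where $\mathcal E$ is a random subset of $\mathcal F_i^c$.

The pmf $\Pi_{\mathcal E}\mu$ is the output law of a product channel with input $X_2^n$. For $j\in\mathcal F_i$, its $j$th factor is $W_{\delta_1}$. For $j\notin\mathcal F_i$, the factor is independently $W_{\delta_1}$ with probability $t$ and $\Pi W_{\delta_1}$ otherwise.

Replace these factors by $W_{\delta_2}$ one at a time. At step $j$, fix the choice of the other factors and let $O$ be their output. By the chain rule, the total deficiency is $\Delta(O)$ plus the average deficiency of the $j$th factor applied to $p(x_{2j}|O)$. The replacement changes neither $\Delta(O)$ nor this conditional pmf.

By Lemma 5(c), the replacement lowers the expected deficiency by at most $R^\star$ if $j\notin\mathcal F_i$. By Lemma 5(b), it lowers it by at most $H_q(\delta_2)\le H_q(\delta_3)$ if $j\in\mathcal F_i$. After all $n$ replacements the output has the law of $Y_2^n$. Hence
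$$\Delta(M_i\mu)\le\Delta(Y_2^n)+nR^\star+|\mathcal F_i|\,H_q(\delta_3).$$
Averaging over $i$ and applying Lemma 2 gives
$$\Delta(S'^n)\le nR^\star+\Delta(Y_2^n)+\Delta(Y_3^n)+1.$$
Finally, apply this inequality to $k$ independent copies of $(X_2^n,X_3^n)$, divide by $k$, and let $k\to\infty$. This removes the constant and proves (3). ∎
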